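\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}{Lemma}[section]
\newtheorem{assu}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\Large Honest Confidence Regions for Stochastic Variational Inequalities:\\[2pt]
What Replaces the Sandwich Covariance}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
Confidence regions based on stochastic approximation are calibrated by the sandwich covariance $K\Sigma K^T$, where $K$ is the inverse Jacobian on the optimal face. Their validity is asymptotic and holds for one problem at a time. We study regions that are computed from $k$ noisy evaluations and are \emph{honest}: for every $k$ and every problem with noise covariance below a known bound $\sigma^2I$, they cover the Minty solutions with probability $1-\delta$. In the monotone case these include all solutions. Consider a monotone Lipschitz problem on a polytope with a smooth, strictly complementary and nonsingular solution. We show that, as $k\to\infty$, the size of honest regions at this problem is governed by
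\[
\Lambda=KK^T+\big(\tr K+\|K\|_F\big)\frac{K+K^T}{2}.
\]
For any linear image $Wx^*$ of the solution with $WK\ne0$, we construct an honest region with diameter of order $\sigma\sqrt{\tr(W\Lambda W^T)\log(1/\delta)/k}$. Under Gaussian noise this is optimal at each such problem up to a universal constant, always for $W=I$, and for every $W$ when $\Lambda$ has effective rank at least three. Under the same noise, an honest one-sided bound for $e^Tx^*$ can have exactly the limit law of the Wald bound if and only if $e^TKe=0$. This holds in every direction for matrix games, and in no nontrivial direction for convex minimization.

\section{Introduction}

Let $\C\subset\R^n$ be closed and convex, and let $f(x)=\E[F(x,\xi)]$. The stochastic variational inequality problem (SVIP) asks for $x^*\in\C$ with
\begin{equation}\label{svi}
\ip{f(x^*)}{x-x^*}\ge0\qquad\forall x\in\C.
\end{equation}
It covers stochastic convex programs, complementarity problems and equilibria of games with random payoffs. Since $f$ is known only through samples, a computed solution should come with a confidence region.

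Sample average approximation (SAA) stores the sample and solves the empirical problem. Lu and Budhiraja \cite{LB} derived confidence regions from its solution. Stochastic approximation (SA) uses each sample once, at one point. Its inference theory rests on the central limit theorem for averaged iterates \cite{PJ}, which was extended to constraints in \cite{DR,DDJ}. The limit covariance is $K\Sigma K^T$, where $\Sigma=\Cov F(x^*,\xi)$ and $K$ inverts the Jacobian of $f$ along the optimal face. It is optimal for estimation \cite{DR,DDJ}. Yan and Liu \cite{YL} combined stochastic dual averaging (SDA) with the plug-in and batch-means methods of \cite{CLTZ} to obtain confidence regions for polyhedral SVIPs. Later work gave rates for the covariance estimator \cite{JRBDDN} and self-normalized intervals under constraints \cite{DZWN}.

These SA guarantees fix the problem and let the sample size $k$ grow. They do not tell the user when $k$ is large enough. In the experiment of \cite{YL}, nominal $90\%$ batch-means regions cover the solution in $14\%$ to $20\%$ of the runs. We ask for regions whose level is guaranteed, and for the smallest size such regions can have.

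An \emph{SA procedure} chooses $x_1,\dots,x_k\in\C$ one after another, using past observations and its own randomness. It observes $F(x_i,\xi_i)$ for iid $\xi_i$ and reports a set $\Reg_k\subset\C$. The set of Minty solutions is
\[
X_f:=\{\theta\in\C:\ \ip{f(x)}{x-\theta}\ge0\ \ \forall x\in\C\}.
\]
It contains all solutions of \eqref{svi} if $f$ is monotone or pseudomonotone, and it consists of solutions if $f$ is continuous \cite{FP}. The strict form of this inequality, variational stability, is a standard hypothesis for the convergence of SDA \cite{MZ}. Borrowing a term from Li \cite{Li}, we call a procedure \emph{honest} at level $1-\delta$ if
\[
\Prob(X_f\subset\Reg_k)\ge1-\delta
\]
for every $k$ and every problem whose noise covariance is at most a given $\sigma^2I$. No smoothness constant or monotonicity modulus is supplied.

We measure size at \emph{regular} problems. This means that $\C$ is a polytope, $f$ is monotone and Lipschitz, and the solution is smooth, strictly complementary and nonsingular (Assumption \ref{as:reg}). Put
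\begin{equation}\label{Lambda}
B:=\frac{K+K^T}{2},\quad \kappa:=\tr K+\|K\|_F,\quad \Lambda:=KK^T+\kappa B,\quad \rho(W):=\sqrt{\tr(W\Lambda W^T)}.
\end{equation}
The matrix $W$ selects the quantity $Wx^*$ of interest, and we assume $WK\ne0$. The choice $W=I$ gives a confidence region, and a single row gives an individual interval. For $\delta\le1/10$ we prove the following.
\begin{enumerate}
\item There is an honest procedure (Theorem \ref{thm:honest}) that, at every regular problem and without knowing $K$, achieves
\[
\diam(W\Reg_k)\lesssim\sigma\rho(W)\sqrt{\log(1/\delta)/k}
\]
with asymptotic probability at least $1-2\delta$ (Theorem \ref{thm:upper}).
\item Under Gaussian noise, no honest procedure improves on this by more than a universal factor at any regular problem, even if it is designed for that problem. This holds for $W=I$, and for every $W$ when $\tr\Lambda\ge3\|\Lambda\|$ (Theorem \ref{thm:lower}). At strongly monotone problems the bound persists when coverage is required only for strongly monotone maps, with a constant that depends on the condition number (Theorem \ref{thm:strong}).
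\item Under Gaussian noise, an honest upper bound for $e^Tx^*$ can have the limit law of the Wald bound, with the exact constant, if and only if $e^TKe=0$ (Theorem \ref{thm:wald}).
\end{enumerate}

Honesty therefore adds the term $\kappa B$ to the sandwich, and this term vanishes with the symmetric part of $K$. In convex minimization it turns the Frobenius norm of $K$ into the nuclear norm. In a matrix game it is zero. Adding a strongly monotone term to a game can make estimation easier and honest inference much harder (Section \ref{sec:ex}).

The results on size are asymptotic in $k$, and their constants are not tuned for practice. The lower bounds concern procedures that see values of $F$ only, and classes with no prescribed modulus or bound on second derivatives.

Several lines of work are close to ours. Takatsu and Kuchibhotla \cite{TK} construct honest sets for stochastic optimization from a stored sample, on which the loss can be evaluated everywhere. Problem-specific benchmarks for convex minimization appear in \cite{CDLZ}, and Cai, Chen and Zhu \cite{CCZ} obtain optimal intervals for the minimizer of a univariate convex function. Accuracy certificates \cite{NOR}, their stochastic versions \cite{LNS} and recent stopping rules \cite{AJ,ALBJ} give computable guarantees for a run of an algorithm. We know of no published result that identifies the matrix \eqref{Lambda} or the dichotomy in item 3.

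Our test aggregates cutting planes as in \cite{NOR}. It bounds a norm through a random linear functional, as Dixon \cite{Dixon} did for matrices. Random tilts of variational inequalities are used in \cite{ADS} to find stationary points. The lower bounds use the change of measure of sequential design \cite{Chernoff,KCG}, and they hide a far point in a random direction, as in \cite{BGKKLS}.

Section 2 constructs the regions and Section 3 bounds their size. Section 4 contains the lower bounds, Section 5 treats one-sided bounds, and Section 6 gives examples. Standard lemmas are collected in the Appendix.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_Q^2=x^TQx$ and $a_+=\max\{a,0\}$. The projection onto $\C$ is $\Pi$, the normal cone is $N_\C$, and $A^\dagger$ is the Moore--Penrose inverse. The symbol $\lesssim$ hides universal constants only. The constants in $O(\cdot)$ and $O_P(\cdot)$ may depend on the problem, on $W$ and on $\delta$. We always take $\delta\in(0,1/10]$.

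\section{Honest confidence regions}

In this section $\C$ is any closed convex set, and we need only one assumption.

\begin{assu}\label{as:noise}
A number $\sigma>0$ is known such that $\Cov F(x,\xi)\preceq\sigma^2I$ for all $x\in\C$.
\end{assu}

We work with Robinson's normal map \cite{Rob}, $\Phi(z):=f(\Pi z)+z-\Pi z$. Let $\widehat\Phi_m(z)$ be the estimate in which $f(\Pi z)$ is replaced by the mean of $m$ fresh observations at $\Pi z$. Since $z-\Pi z\in N_\C(\Pi z)$, every $z$ yields a cutting plane:
\begin{equation}\label{cut}
\ip{\Phi(z)}{\theta-\Pi z}\le0\qquad\forall\theta\in X_f.
\end{equation}

Algorithm \ref{alg} tests a proposed ellipsoid $\{x:\|x-c\|_Q\le\varepsilon\}$. It draws a random vector $g$ and tries to combine noisy cuts into one cut that has normal $g$ and passes near $c$. Each stage aims at the part of $g$ that the earlier stages missed. A solution far from $c$ would violate the combined cut with constant probability.

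\begin{algorithm}[h]
\caption{One round of the test}\label{alg}
{\bf Input:} $\hat z\in\R^n$, $M\in\R^{n\times n}$, $Q\succeq I$, $\varepsilon>0$, and integers $m,J\ge1$.
\begin{algorithmic}[1]
\State Put $c=\Pi\hat z$, $t=\sigma/\sqrt m$, $w_j=4^{-j}/(16t)$ and $m_j=\lceil2^{-j}m\rceil$.
\State Draw $g\sim\mathcal N(0,Q)$ and put $v_1=g/w_1$.
\For{$j=1,\dots,J$}
\State $z_j=\hat z+Mv_j$, \quad $x_j=\Pi z_j$, \quad $G_j=\widehat\Phi_{m_j}(z_j)$, \quad $v_{j+1}=4(v_j-G_j)$.
\EndFor
\State The round \emph{passes} if
\begin{equation}\label{pass}
w_{J+1}\|v_{J+1}\|\le\frac18,\qquad
\sum_{j=1}^Jw_j\ip{G_j}{x_j-c}\le\frac\varepsilon8,\qquad
\sum_{j=1}^J8^{-j}\|x_j-c\|^2\le\frac{\varepsilon^2}7.
\end{equation}
\end{algorithmic}
\end{algorithm}

A round uses at most $m+J$ samples. We run $\ell:=\lceil72\log(1/\delta)\rceil$ independent rounds with the same input and report
\begin{equation}\label{region}
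\Reg:=\begin{cases}\{x\in\C:\|x-c\|_Q\le\varepsilon\}&\text{if at least $5\ell/6$ rounds pass,}\\ \C&\text{otherwise.}\end{cases}
\end{equation}

\begin{thm}\label{thm:honest}
Suppose that (i) Assumption \ref{as:noise} holds, (ii) the input of Algorithm \ref{alg} is computed in any way from earlier samples. Then $\Prob(X_f\subset\Reg)\ge1-\delta$.
\end{thm}

\begin{proof}
Condition on the input. If $X_f$ lies in the ellipsoid there is nothing to prove. Otherwise fix $\theta\in X_f$ with $d:=\|\theta-c\|_Q>\varepsilon$. Note that $\|\theta-c\|\le d$.

Put $\zeta_j=G_j-\Phi(z_j)$. By \eqref{cut},
\[
\sum_jw_j\ip{G_j}{\theta-x_j}\le\sum_jw_j\ip{\zeta_j}{\theta-x_j}.
\]
Since $w_{j+1}v_{j+1}=w_jv_j-w_jG_j$, we have $\sum_jw_jG_j=g-w_{J+1}v_{J+1}$. If the round passes, the left side above is therefore at least $\ip g{\theta-c}-d/4$, and the right side equals
\[
Y:=\sum_j\mathbf 1\Big\{\sum_{i\le j}8^{-i}\|x_i-c\|^2\le\varepsilon^2/7\Big\}\,w_j\ip{\zeta_j}{\theta-x_j}.
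\]
The $j$-th indicator is known before $\zeta_j$ is drawn, and $\sigma^2w_j^2/m_j\le8^{-j}/256$. Hence
\[
\E Y^2\le\frac2{256}\Big(\frac{d^2}7+\frac{\varepsilon^2}7\Big)\le\frac{d^2}{448}.
\]
As $\ip g{\theta-c}\sim\mathcal N(0,d^2)$, the round passes with probability at most
\[
\Prob\big(\ip g{\theta-c}\le d/2\big)+\Prob(Y>d/4)\le0.692+\tfrac1{28}<\tfrac34.
\]
By Hoeffding's inequality, at least $5\ell/6$ rounds pass with probability at most $e^{-\ell/72}\le\delta$.
\end{proof}

A poor input can thus make the region uninformative, but it cannot lower the coverage.

\section{Size of the confidence regions}

The next conditions are needed only for the problem at which size is measured.

\begin{assu}\label{as:reg}
The set $\C$ is a polytope, $f$ is monotone and $L$-Lipschitz on $\C$, and $x^*$ solves \eqref{svi}. Let $T:=N_\C(x^*)^\perp\ne\{0\}$, and let $P$ be the orthogonal projector onto $T$.
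\begin{itemize}
\item[(i)] $f(x)=f(x^*)+H(x-x^*)+O(\|x-x^*\|^2)$ on $\C$, for some matrix $H$.
\item[(ii)] $-f(x^*)\in\ri N_\C(x^*)$.
\item[(iii)] $H_T:=PHP$ is invertible on $T$. We put $K:=H_T^\dagger$.
\item[(iv)] $\E\|F(x,\xi)-F(x^*,\xi)\|^2\to0$ as $x\to x^*$.
\end{itemize}
\end{assu}

Conditions (i)--(iv) follow \cite{DR,YL}, except that $H_T$ need not be positive definite on $T$. This change admits matrix games.

\begin{lema}\label{lem:local}
Suppose that Assumption \ref{as:reg} holds. Let $z^*=x^*-f(x^*)$ and $D=HP+I-P$.
\begin{itemize}
\item[(a)] Near $z^*$, we have $\Pi z=x^*+P(z-z^*)$ and $\Phi(z)=D(z-z^*)+O(\|z-z^*\|^2)$. The matrix $D$ is nonsingular and $PD^{-1}=K$.
\item[(b)] For some $c_0>0$, $\ip{f(x^*)}{x-x^*}\ge c_0\|(I-P)(x-x^*)\|$ on $\C$.
\item[(c)] $X_f=\{x^*\}$, and $\|x-x^*\|=O(\|x-\Pi(x-f(x))\|)$ on $\C$.
\item[(d)] $B\succeq0$, $\|B\|\le\|K\|\le\kappa$, and $\frac34\kappa^2\le\tr\Lambda\le\kappa^2$.
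\end{itemize}
\end{lema}

\begin{proof}
Points of $x^*+T$ near $x^*$ lie in $\C$ and have normal cone $N_\C(x^*)$. By (ii), this cone contains $-f(x^*)+y$ for all small $y\in T^\perp$. This proves (b) and the formula for $\Pi z$, from which the expansion of $\Phi$ follows. If $Dy=u$, then $H_Ty=Pu$ and so $Py=Ku$. In particular $Dy=0$ forces $Py=0$, and then $y=0$. This proves (a).

By (a) the solution $x^*$ is isolated. The solution set equals the convex set $X_f$, so $x^*$ is the only solution. With $z=x-f(x)$ and $r=x-\Pi z$, we have $\|\Phi(z)\|\le(1+L)\|r\|$ and $\|x-x^*\|\le\|r\|+\|z-z^*\|$. So the bound in (c) follows from (a) near $x^*$, and from compactness elsewhere.

Finally, $u^TKu=y^THy\ge0$ for $y=Ku$, and $\tr\Lambda=a^2+ab+b^2$ with $a=\tr K$ and $b=\|K\|_F$. This gives (d).
\end{proof}

\subsection{Plug-in estimators}

Let $p=\lfloor k/12\rfloor$. The following steps use at most $6p$ samples and no derivatives of $F$.
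\begin{description}
\item[Step 1.] Run $p$ iterations of SDA (Lemma \ref{lem:sda}) with step size $p^{-1/2}$, and let $\bar x$ be the average iterate. Let $z^0$ be $\bar x$ minus the mean of $p$ fresh observations at $\bar x$.
\item[Step 2.] With $h=p^{-1/8}$ and the coordinate vectors $e_i$, define
\[
\widehat De_i=h^{-1}\widehat\Phi_{\lfloor p/n\rfloor}(z^0+he_i),\qquad \widehat Pe_i=h^{-1}\big(\Pi(z^0+he_i)-\Pi z^0\big).
\]
Put $M=\widehat D^\dagger$ and $\widehat K=\widehat PM$.
\item[Step 3.] Put $z^{i+1}=z^i-M\widehat\Phi_p(z^i)$ for $i=0,1,2$, and $\hat z=z^3$.
\end{description}

\begin{lema}\label{lem:pilot}
Suppose that Assumptions \ref{as:noise} and \ref{as:reg} hold. Then $M-D^{-1}$ and $\widehat K-K$ are $O_P(p^{-1/8})$, $\hat z-z^*=O_P(p^{-1/2})$, and $\sqrt p\,\Phi(\hat z)\stackrel d\to\mathcal N(0,\Sigma)$ with $\Sigma=\Cov F(x^*,\xi)$.
\end{lema}

\begin{proof}
Write the observations of Step 1 as $F_i=f(x_i)+\eta_i$. By monotonicity, for $y\in\C$,
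\[
\ip{f(y)}{\bar x-y}\le\frac1p\sum_i\ip{F_i}{x_i-y}-\frac1p\sum_i\ip{\eta_i}{x_i}+\Big\langle\frac1p\sum_i\eta_i,\,y\Big\rangle.
\]
By Lemma \ref{lem:sda} and the orthogonality of martingale differences, the right side is at most $O_P(p^{-1/2})$, uniformly in $y$. Let $r=\bar x-\Pi(\bar x-f(\bar x))$, so that $\ip{f(\bar x)}r\ge\|r\|^2$. For $y=\bar x-sr$ with $s=\min\{1,1/(2L)\}$, the left side is at least $s\|r\|^2/2$. Lemma \ref{lem:local}(c) now gives $\bar x-x^*=O_P(p^{-1/4})$, and hence $z^0-z^*=O_P(p^{-1/4})$.

By Lemma \ref{lem:local}(a), $\widehat D-D=O_P(p^{-1/8})$, and $\widehat P=P$ with probability tending to one. This proves the claims on $M$ and $\widehat K$.

Let $\zeta^i=\widehat\Phi_p(z^i)-\Phi(z^i)$. Then
\[
z^{i+1}-z^*=(I-MD)(z^i-z^*)+O_P(\|z^i-z^*\|^2)-M\zeta^i.
\]
The successive errors are $O_P(p^{-3/8})$, $O_P(p^{-1/2})$ and $-D^{-1}\zeta^2+o_P(p^{-1/2})$. By Assumption \ref{as:reg}(iv), $\zeta^2$ differs by $o_P(p^{-1/2})$ from the mean of $F(x^*,\xi)-f(x^*)$ over the same $p$ samples. The central limit theorem finishes the proof.
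\end{proof}

\subsection{Upper bound}

Given $W$, put $\hat\kappa=|\tr\widehat K|+\|\widehat K\|_F$ and $\hat\rho^2=\|W\widehat K\|_F^2+\hat\kappa\,|\tr(W\widehat KW^T)|$. Let $\Reg_k$ be the region \eqref{region} with $\hat z$ and $M$ as above, and with
\begin{equation}\label{input}
Q=I+\frac{\hat\kappa^2}{\hat\rho^2}W^TW,\qquad J=\lceil\log_2n\rceil+7,\qquad m=\Big\lfloor\frac k{2\ell}\Big\rfloor-J,\qquad\varepsilon=C_0\,t\,\hat\kappa.
\end{equation}
Here $C_0$ is a universal constant fixed in the proof below. If $p<n$, $m<1$ or $\hat\rho=0$, put $\Reg_k=\C$. The procedure uses at most $k$ samples, each of them once. It is honest by Theorem \ref{thm:honest}.

\begin{thm}\label{thm:upper}
Suppose that (i) Assumptions \ref{as:noise} and \ref{as:reg} hold, (ii) $WK\ne0$. Then, for a universal constant $C_1$,
\[
\liminf_{k\to\infty}\Prob\Big(\diam(W\Reg_k)\le C_1\,\sigma\rho(W)\sqrt{\log(1/\delta)/k}\Big)\ge1-2\delta.
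\]
\end{thm}

\begin{proof}
Write $\rho=\rho(W)>0$. If the ellipsoid is accepted, then $\diam(W\Reg_k)\le2C_0t\hat\rho$. Here $\hat\rho\to\rho$ in probability and $kt^2\to2\ell\sigma^2$. It remains to bound the probability of acceptance.

\emph{The pilot.} In probability, $Q\to\bar Q:=I+(\kappa/\rho)^2W^TW$. Since $K^T=2B-K$ and $B^2\preceq\kappa B$,
\[
\|WK^T\|_F\le\|WK\|_F+2\sqrt{\kappa\tr(WBW^T)}\le\sqrt5\,\rho.
\]
Together with $\kappa\tr(WBW^T)\le\rho^2$, this gives
\begin{equation}\label{Qbar}
\tr(B\bar Q)\le2\kappa,\qquad\|K\bar Q^{1/2}\|_F^2\le6\kappa^2.
\end{equation}
Let $u=\Phi(\hat z)$ and consider the quadratic form
\[
\varphi(u)=\frac{u^TBu}\kappa+\frac{\|Ku\|^2}{\kappa^2}+\frac{\|K^Tu\|_{\bar Q}^2}{\kappa^2}+\frac{\|u\|^2}n.
\]
Its trace is at most $9$. As $m/p\to6/\ell$, Lemma \ref{lem:pilot} shows that $u/t$ converges in law to a centered Gaussian vector with covariance at most $(6/\ell)I$. By Lemma \ref{lem:gauss}(a), the event
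\[
\mathcal E=\{\varphi(u)<4t^2,\ Q\preceq2\bar Q,\ \hat\kappa\ge\kappa/2\}
\]
satisfies $\liminf\Prob(\mathcal E)\ge1-\sqrt2e^{-\ell/54}\ge1-\sqrt2\delta^{4/3}\ge1-\delta$.

\emph{Linearization of a round.} Let $\zeta_j=G_j-\Phi(z_j)$. Given the past, it is centered with covariance at most $2^jt^2I$. Put $\bar v_1=v_1=64tg$ and $\bar v_{j+1}=-4(u+\zeta_j)$. The number $J$ does not depend on $k$. Induction on $j$, with Lemmas \ref{lem:local}(a) and \ref{lem:pilot}, gives
\[
v_j=\bar v_j+o_P(t),\qquad G_j=u+\bar v_j+\zeta_j+o_P(t),\qquad x_j-c=K\bar v_j+o_P(t).
\]
So the three statistics in \eqref{pass} are at most $S_1+o_P(1)$, $S_2+o_P(t)$ and $S_3+o_P(t^2)$, where
\[
S_1=w_J\|u+\zeta_J\|,\quad S_2=\sum_jw_j\big(\bar v_j^TB\bar v_j+|\ip{u+\zeta_j}{K\bar v_j}|\big),\quad S_3=\sum_j8^{-j}\|K\bar v_j\|^2.
\]

\emph{Moments.} Condition on the pilot, and assume that $\mathcal E$ occurs. For all $j$,
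\[
\E\,\bar v_j^TB\bar v_j\lesssim2^jt^2\kappa,\qquad\E\|K\bar v_j\|^2\lesssim2^jt^2\kappa^2.
\]
For $j=1$ this follows from \eqref{Qbar}. For $j\ge2$ it follows from $\varphi(u)<4t^2$ and the covariance bound on $\zeta_{j-1}$. The cross terms satisfy
\begin{align*}
\E|\ip{\zeta_j}{K\bar v_j}|&\le2^{j/2}t\,(\E\|K\bar v_j\|^2)^{1/2}\lesssim2^jt^2\kappa,\\
\E|\ip u{K\bar v_1}|&\lesssim t\|K^Tu\|_{\bar Q}\lesssim t^2\kappa,\\
\E|\ip u{K\bar v_j}|&\le4u^TBu+4\cdot2^{j/2}t\|K^Tu\|\lesssim2^jt^2\kappa\qquad(j\ge2).
\end{align*}
Summing geometric series gives $\E S_2\lesssim t\kappa$ and $\E S_3\lesssim t^2\kappa^2$. Moreover,
\[
\E S_1\le4^{-J}(2+2^{J/2})\sqrt n/16\le2^{-10}.
\]
On $\mathcal E$ we have $\varepsilon\ge C_0t\kappa/2$. By Markov's inequality, for a large universal $C_0$, the event
\[
\{S_1\le1/16,\ S_2\le\varepsilon/16,\ S_3\le\varepsilon^2/14\}
\]
has conditional probability at least $61/64>11/12$. By Hoeffding's inequality, with conditional probability at least $1-\delta$ it occurs in at least $5\ell/6$ rounds. Since $\ell$ is fixed, all those rounds pass outside an event whose probability tends to zero.
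\end{proof}

Suppose instead that $\Cov F(x,\xi)\preceq S$ for a known $S\succ0$. The substitution $x\mapsto S^{1/2}x$, $F\mapsto S^{-1/2}F$ preserves \eqref{svi} and gives Assumption \ref{as:noise} with $\sigma=1$. All our theorems apply to the transformed problem. In the original coordinates, $\sigma^2\Lambda$ becomes
\[
KSK^T+\big(\tr(KS)+\|S^{1/2}KS^{1/2}\|_F\big)B.
\]

\section{Lower bounds}

In this section and the next, the noise is Gaussian:
\begin{equation}\label{gauss}
F(x,\xi)=f(x)+\xi,\qquad\xi\sim\mathcal N(0,\sigma^2I).
\end{equation}
We write $\Prob_f$ for the law of a procedure run on the map $f$. The lower bounds need less than honesty. A procedure is \emph{asymptotically honest} over a class $\mathcal G$ of maps if
\[
\liminf_{k\to\infty}\ \inf_{f'\in\mathcal G}\Prob_{f'}(X_{f'}\subset\Reg_k)\ge1-\delta.
\]
Throughout this section, $f$ satisfies Assumption \ref{as:reg} and we translate so that $x^*=0$.

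\subsection{Alternatives with a Minty solution}

For small $\theta\in T\setminus\{0\}$ we change $f$, by nearly the least possible amount, so that $\theta$ becomes its solution. Put
\[
\eta=\|\theta\|^2,\quad\nu=(I-P)f(\theta),\quad d_\theta(x)=\frac{\ip{f(x)}{\theta-x}_+}{\|\theta-x\|},\quad\chi(x)=\min\Big\{1,\Big(2-\frac{\|x-\theta\|}\eta\Big)_+\Big\},
\]
and define
\[
f_\theta(x)=\chi(x)\,(\nu+x-\theta)+(1-\chi(x))\Big(f(x)+\Big(\frac{d_\theta(x)}{\|x-\theta\|}+\eta\Big)(x-\theta)\Big).
\]
This map is Lipschitz on $\C$. For small $\theta$ we have $-\nu\in\ri N_\C(\theta)$, and therefore
\[
\ip{f_\theta(x)}{x-\theta}\ge\eta\|x-\theta\|^2\qquad\forall x\in\C.
\]
So $\theta$ is the unique solution for $f_\theta$, and it is a Minty solution. It is strictly complementary, and near it $f_\theta$ is affine with Jacobian $I$. Each $f_\theta$ thus satisfies Assumption 2.1 of \cite{YL}.

Monotonicity gives $\ip{f(x)}{\theta-x}\le\ip{f(\theta)}{\theta-x}\le\ip{Pf(\theta)}{\theta-x}$, so $d_\theta\le\|Pf(\theta)\|$. Hence, uniformly on $\C$,
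\begin{equation}\label{pert}
\|f_\theta(x)-f(x)\|\le
\begin{cases}\|H_T\theta\|+O(\|\theta\|^2)&\text{for all }x,\\ d_\theta(x)+O(\|\theta\|^2)&\text{if }\|x-\theta\|\ge2\|\theta\|^2.\end{cases}
\end{equation}
The linearized version of $d_\theta$ is the following function of $y,\vartheta\in T$:
\[
\psi(y,\vartheta)=\frac{\ip{Hy}{\vartheta-y}_+}{\|\vartheta-y\|}\quad(y\ne\vartheta),\qquad\psi(\vartheta,\vartheta)=\|H_T\vartheta\|.
\]
It satisfies $\psi(y,\vartheta)\le\|H_T\vartheta\|$. The next lemma shows that no query, however far from the solution, is more informative than the best query in the linearized problem.

\begin{lema}\label{lem:loc}
Let $\pi$ be a finite measure with compact support in $T\setminus\{0\}$. Then
\[
\limsup_{\epsilon\downarrow0}\ \sup_{x\in\C}\ \epsilon^{-2}\int\|f_{\epsilon\vartheta}(x)-f(x)\|^2\,d\pi(\vartheta)\le\sup_{y\in T}\int\psi(y,\vartheta)^2\,d\pi(\vartheta).
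\]
\end{lema}

\begin{proof}
We first prove a rigidity property, which is related to the affine behavior of contraction semigroups on their limit sets \cite{DS}:
\begin{equation}\label{rigid}
x\in\C\cap T,\quad\ip{f(x)}x=0\qquad\Longrightarrow\qquad Pf(x)=H_Tx.
\end{equation}
Let $s\in(0,1)$ and $w\in T$. For small $h>0$, the point $x'=sx+hw$ lies in $\C$. By monotonicity and $f(0)\perp T$,
\[
0\le(1-s)\ip{f(x')-f(0)}{x'}+s\ip{f(x')-f(x)}{x'-x}=h\ip{f(x')-sf(x)}w.
\]
Divide by $h$, let $h\downarrow0$, and use both signs of $w$. This gives $Pf(sx)=sPf(x)$. Dividing by $s$ and letting $s\downarrow0$ proves \eqref{rigid}.

Now choose $\epsilon_l\downarrow0$ and $x_l\in\C$ that attain the upper limit, and put
\[
b_l(\vartheta)=\|f_{\epsilon_l\vartheta}(x_l)-f(x_l)\|/\epsilon_l.
\]
By \eqref{pert}, these functions are uniformly bounded on the support of $\pi$. By the reverse Fatou lemma it suffices to bound $\limsup_lb_l(\vartheta)$ along a subsequence that does not depend on $\vartheta$. There are two cases.

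\emph{Case 1: $x_l/\epsilon_l\to y$.} By Assumption \ref{as:reg}(i) and Lemma \ref{lem:local}(b),
\[
\ip{f(x_l)}{\epsilon_l\vartheta-x_l}\le\epsilon_l^2\big(\ip{Hy}{\vartheta-y}+o(1)\big)-c_0\|(I-P)x_l\|.
\]
If $y\notin T$, this is eventually negative and $b_l\to0$. If $y\in T$, then \eqref{pert} gives $\limsup b_l(\vartheta)\le\psi(y,\vartheta)$. Here we use the first line of \eqref{pert} when $\vartheta=y$, and the second otherwise.

\emph{Case 2: $\|x_l\|/\epsilon_l\to\infty$.} We may assume that
\[
x_l\to x,\qquad x_l/\|x_l\|\to y,\qquad\ip{f(x_l)}{x_l}/\|x_l\|^2\to a\in[0,\infty].
\]
We have $\|Pf(x_l)\|\le L\|x_l\|$ and
\[
\ip{f(x_l)}{\epsilon_l\vartheta-x_l}=\epsilon_l\ip{Pf(x_l)}\vartheta-\ip{f(x_l)}{x_l}.
\]
If $a>0$, this is eventually negative and $b_l\to0$.

Let $a=0$. Then Lemma \ref{lem:local}(b) and monotonicity give $y\in T$. Moreover, $Pf(x_l)/\|x_l\|\to H_Ty$ and $y^THy=0$. This follows from Assumption \ref{as:reg}(i) if $x=0$, and from \eqref{rigid} if $x\ne0$. Therefore
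\[
\limsup_lb_l(\vartheta)\le\ip{Hy}\vartheta_+=\lim_{s\to\infty}\psi(sy,\vartheta).
\]
Fatou's lemma in $s$ completes the proof.
\end{proof}

The next lemma explains why $\Lambda$ appears. It is the covariance of a random displacement of the solution that every query has difficulty detecting.

\begin{lema}\label{lem:prior}
Suppose that $\tr\Lambda\ge3\|\Lambda\|$, and let $\vartheta\sim\mathcal N(0,\Lambda)$. Then $\sup_{y\in T}\E\,\psi(y,\vartheta)^2\lesssim1$.
\end{lema}

\begin{proof}
Put $u=H_Ty$, so that $y=Ku$ and $\ip{Hy}{\vartheta-y}=\ip u\vartheta-\|u\|_B^2$. Since $K^Tu=2Bu-y$,
\[
\|u\|_\Lambda\le\|K^Tu\|+\sqrt\kappa\,\|u\|_B\le\|y\|+3\sqrt\kappa\,\|u\|_B.
\]
Write $\ip u\vartheta=\|u\|_\Lambda\gamma$ with $\gamma$ standard normal. Maximizing over $\|u\|_B$ gives
\[
\ip{Hy}{\vartheta-y}\le|\gamma|\,\|y\|+\tfrac94\kappa\gamma^2.
\]
Consequently,
\[
\psi(y,\vartheta)\le|\gamma|+\frac{Z}{\|\vartheta-y\|},\qquad Z:=|\gamma|\,\|\vartheta\|+\tfrac94\kappa\gamma^2.
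\]
By Lemma \ref{lem:local}(d) and Gaussian moment bounds, $(\E Z^{10})^{1/5}\lesssim\kappa^2$. By Lemma \ref{lem:gauss}(c),
\[
(\E\|\vartheta-y\|^{-5/2})^{4/5}\lesssim1/\tr\Lambda\lesssim\kappa^{-2}.
\]
H\"older's inequality gives $\E[Z^2\|\vartheta-y\|^{-2}]\lesssim1$.
\end{proof}

\begin{thm}\label{thm:lower}
Suppose that (i) Assumption \ref{as:reg} and \eqref{gauss} hold, (ii) either $W=I$, or $WK\ne0$ and $\tr\Lambda\ge3\|\Lambda\|$, (iii) the SA procedure is asymptotically honest over the Lipschitz maps on $\C$. Then, for a universal constant $c_1>0$,
\begin{equation}\label{lower}
\limsup_{k\to\infty}\Prob_f\Big(\diam(W\Reg_k)<c_1\,\sigma\rho(W)\sqrt{\log(1/\delta)/k}\Big)\le\frac12.
\end{equation}
\end{thm}

\begin{proof}
Write $\rho=\rho(W)$. We first find a probability measure $\pi$ with compact support in $T$, and a universal constant $C_2$, such that
\begin{equation}\label{hard}
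\|W\vartheta\|\ge\rho/8\ \text{ on }\operatorname{supp}\pi,\qquad
\limsup_{\epsilon\downarrow0}\ \sup_{x\in\C}\ \epsilon^{-2}\int\|f_{\epsilon\vartheta}(x)-f(x)\|^2d\pi\le C_2.
\end{equation}
If $\tr\Lambda\ge3\|\Lambda\|$, let $\pi$ be $\mathcal N(0,\Lambda)$ conditioned on
\[
\{\|W\vartheta\|\ge\rho/2,\ \|\vartheta\|^2\le16\tr\Lambda\}.
\]
By Lemma \ref{lem:gauss}(b) and Markov's inequality, this event has probability at least $3/16-1/16=1/8$. Lemmas \ref{lem:loc} and \ref{lem:prior} then give \eqref{hard}.

Otherwise $W=I$ and $\frac34\kappa^2\le\tr\Lambda<3\|\Lambda\|\le6\kappa\|K\|$, so $\rho\le\kappa\le8\|K\|$. Let $\pi$ be the point mass at $\vartheta=Ku$, where $u\in T$ is a unit vector with $\|Ku\|=\|K\|$. Then $\psi(\cdot,\vartheta)\le1$, and \eqref{hard} follows from Lemma \ref{lem:loc}.

Now put $\epsilon_k=\sigma\sqrt{\log(1/\delta)/(7C_2k)}$ and $c_1=1/(8\sqrt{7C_2})$. Consider the event
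\[
A_k=\{0\in\Reg_k,\ \diam(W\Reg_k)<\epsilon_k\rho/8\}.
\]
If \eqref{lower} fails, then $\Prob_f(A_k)\ge1/2-\delta\ge2/5$ along a subsequence. On $A_k$, the region contains no point $\epsilon_k\vartheta$ with $\vartheta\in\operatorname{supp}\pi$. Hence $\Prob_{f_{\epsilon_k\vartheta}}(A_k)\le\delta+o(1)$, uniformly in such $\vartheta$. Apply Lemma \ref{lem:kl}, integrate over $\pi$, and use \eqref{hard}. In the limit,
\[
\tfrac25\log(1/\delta)-\log2\le\frac{k\epsilon_k^2C_2}{2\sigma^2}=\tfrac1{14}\log(1/\delta).
\]
This is false for $\delta\le1/10$.
\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} match in $K$, $W$, $\sigma$, $\delta$ and $k$. In particular, under \eqref{gauss} the optimal diameter of an honest region at any regular problem is of order
\[
\sigma\big(\tr K+\|K\|_F\big)\sqrt{\log(1/\delta)/k}.
\]
For general $W$ with $\tr\Lambda<3\|\Lambda\|$, we do not claim a lower bound with a universal constant.

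\subsection{Strongly monotone alternatives}

The maps $f_\theta$ above need not be monotone, and their Lipschitz constants need not stay bounded as $\theta\to0$. At well-conditioned problems, neither feature is needed.

\begin{thm}\label{thm:strong}
Suppose that (i) Assumption \ref{as:reg} and \eqref{gauss} hold and $f$ is $\mu$-strongly monotone, (ii) $WK\ne0$, (iii) the SA procedure is asymptotically honest over the strongly monotone maps on $\C$ that are $(2L^2/\mu)$-Lipschitz. Then \eqref{lower} holds with a constant $c_1>0$ that depends only on $L/\mu$.
\end{thm}

\begin{proof}
Let $\alpha=\mu/L^2$ and $\beta=(1-\mu^2/L^2)^{1/2}$. The map $S(x)=x-\alpha(f(x)-f(0))$ is $\beta$-Lipschitz on $\C$, and $S(0)=0$. Extend it to $\R^n$ by Lemma \ref{lem:kirsz}. For small $\theta\in T\setminus\{0\}$, put $\beta'=1-\|\theta\|^2\ge(1+\beta)/2$ and
\[
E_\theta=\{x\in\R^n:\|S(x)-\theta\|\le\beta'\|x-\theta\|\}.
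\]
The map that equals $S$ on $E_\theta$ and fixes $\theta$ is $\beta'$-Lipschitz. Extend it to a $\beta'$-Lipschitz map $S_\theta$ on $\R^n$. In this proof, let
\[
f_\theta(x)=f(0)+(x-S_\theta(x))/\alpha.
\]
This map belongs to the class in (iii), and its solution is $\theta$.

Moving $x$ radially away from $\theta$ decreases $\|S(x)-\theta\|-\beta'\|x-\theta\|$ at rate at least $(1-\beta)/2$. Also $\|S_\theta(x)-S(x)\|\le2\operatorname{dist}(x,E_\theta)$. For $x\in\C$ we obtain
\[
\|f_\theta(x)-f(x)\|\le\frac4{\alpha(1-\beta)}\Big(\big(\|S(x)-\theta\|-\|x-\theta\|\big)_++\|\theta\|^2\diam\C\Big).
\]
Let $\omega$ be a unit vector parallel to $f(x)-f(0)$. Then
\[
\|S(x)-\theta\|^2-\|x-\theta\|^2\le-\frac{\mu^2}{L^2}\|x\|^2+2\frac\mu L\|x\|\,|\ip\omega\theta|\le\ip\omega\theta^2,
\]
while $\|S(x)-\theta\|+\|x-\theta\|\ge(1-\beta)\|\theta\|$. Hence
\begin{equation}\label{major}
\|f_\theta(x)-f(x)\|\le\frac4{\alpha(1-\beta)^2}\frac{\ip\omega\theta^2}{\|\theta\|}+O(\|\theta\|^2).
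\end{equation}

Let $r=\dim T$, and let $\vartheta$ be uniform on the sphere of radius $r/\mu$ in $T$. Then $\E\ip\omega\vartheta^4/\|\vartheta\|^2\le3/\mu^2$. So, for $\theta=\epsilon\vartheta$ and small $\epsilon$, the right side of \eqref{major} has mean square at most $\epsilon^2$ times a constant that depends only on $L/\mu$.

Since $\|K\|\le1/\mu$, we have $\Lambda\preceq3r\mu^{-2}P$, and thus $\E\|W\vartheta\|^2\ge\rho(W)^2/3$. Also $\E\|W\vartheta\|^4\le3(\E\|W\vartheta\|^2)^2$. By the Paley--Zygmund inequality, $\|W\vartheta\|^2\ge\rho(W)^2/12$ with probability at least $3/16$. Conditioning on this event gives \eqref{hard}, with the measurable majorant \eqref{major} as integrand and with $C_2$ depending only on $L/\mu$. The last paragraph of the proof of Theorem \ref{thm:lower} now applies.
\end{proof}

\section{Individual confidence bounds}

Fix $e\in\R^n$ with $s:=\sigma\|K^Te\|>0$. Let $\Psi$ be the standard normal distribution function and $q_\delta=\Psi^{-1}(1-\delta)$. The Wald upper bound for $e^Tx^*$ adds $q_\delta s/\sqrt k$ to an efficient estimator. Under \eqref{gauss}, such a bound $U_k$ satisfies
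\begin{equation}\label{wald}
\sqrt k\,(U_k-e^Tx^*)\stackrel d\longrightarrow\mathcal N(q_\delta s,\,s^2)\qquad\text{under }\Prob_f.
\end{equation}
We identify a bound $U_k$ with the region $\{x\in\C:e^Tx\le U_k\}$. The formula $\rho(e^T)^2=\|K^Te\|^2+\kappa\,e^TKe$ suggests that honesty costs nothing exactly when $e^TKe=0$. This is true with sharp constants, and no rank condition is needed.

\begin{thm}\label{thm:wald}
Suppose that (i) Assumption \ref{as:reg} and \eqref{gauss} hold, (ii) $K^Te\ne0$.
\begin{itemize}
\item[(a)] There is an SA procedure, not depending on $f$, that is honest for all maps under the noise \eqref{gauss} and satisfies \eqref{wald} whenever $e^TKe=0$.
\item[(b)] If $e^TKe>0$, then no SA procedure that is asymptotically honest over the Lipschitz maps on $\C$ satisfies \eqref{wald}.
\end{itemize}
\end{thm}

\begin{proof}
(a) For small $k$, report $U_k=\infty$. Otherwise, use $k'=\lceil k/\log k\rceil$ samples for the procedure of Section 3, with $W=I$ and error level $\delta_k=1/\log k<\delta$. Let $R$ be the diameter of the resulting region, which contains $c=\Pi\hat z$.

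We first check that $R=O_P(k^{-1/2}\log k)$. The number of rounds $\ell$ now grows, and $m\to\infty$. In the proof of Theorem \ref{thm:upper} we then have $m/p\to0$, so $u=o_P(t)$ and $\Prob(\mathcal E)\to1$. The linearization and the moment bounds for a single round are unchanged. They show that the conditional probability of passing, given the pilot, is at least $61/64-o_P(1)$. The rounds are conditionally iid, so the ellipsoid is accepted with probability tending to one. On that event $R\le2\varepsilon$, which proves the claim.

Put $\tau=k^{-2/5}$, $z=\hat z+\tau Me$ and $x=\Pi z$. With the remaining samples compute $G=\widehat\Phi_{k-k'}(z)=\Phi(z)+\zeta$, and put $r=G-\tau e$. For $\theta\in X_f$, the cut \eqref{cut} reads
\[
\tau\,e^T(\theta-x)\le\ip r{x-c}-\ip r{\theta-c}+\ip\zeta{\theta-x}.
\]
Define
\[
U_k=e^Tx+\frac1\tau\Big(\ip r{x-c}+\|r\|R+\frac{\sigma q_{\delta-\delta_k}}{\sqrt{k-k'}}\big(\|x-c\|+R\big)\Big).
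\]
For any map $f$, we have $\|\theta-c\|\le R$ except with probability $\delta_k$. We also have
\[
\ip\zeta{\theta-x}\le\sigma q_{\delta-\delta_k}\|\theta-x\|/\sqrt{k-k'}
\]
except with probability $\delta-\delta_k$. So $\Prob(e^T\theta>U_k)\le\delta$. Letting $e^T\theta$ increase to its supremum over $X_f$ proves honesty.

At a regular problem, let $u=\Phi(\hat z)$. By Lemmas \ref{lem:local}(a) and \ref{lem:pilot}, up to errors $o_P(k^{-1/2})$,
\[
c-x^*=Ku,\qquad x-c=\tau Ke,\qquad r=u+\zeta.
\]
Both $\|r\|$ and $R$ are $O_P(k^{-1/2}\log k)$. Therefore
\[
U_k-e^Tx^*=\tau\,e^TKe+2\ip{Be}u+\ip{Ke}\zeta+\frac{\sigma q_\delta\|Ke\|}{\sqrt k}+o_P(k^{-1/2}).
\]
If $e^TKe=0$, then $Be=0$ because $B\succeq0$, and so $Ke=-K^Te$. This gives \eqref{wald}.

(b) Let $x^*=0$, and suppose that such a procedure exists. Put $\omega=K^Te/\|K^Te\|$ and $\vartheta=K\omega$. Then
\[
H_T\vartheta=\omega,\qquad e^T\vartheta=\|K^Te\|,\qquad\omega^TH\omega=e^TKe/\|K^Te\|^2>0.
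\]
For $h\in\{1,2\}$, let $\theta=h\sigma k^{-1/2}\vartheta$ and take $f_\theta$ from Section 4.1. Put
\[
\Delta_i=(f_\theta(x_i)-f(x_i))/\sigma,\qquad V_h=\sum_{i\le k}\|\Delta_i\|^2.
\]
By \eqref{pert}, $V_h\le h_k^2$ for deterministic numbers $h_k\to h$. We show that $\E_fV_h\to h^2$.

Write $\Prob=\Prob_f$ and $\Prob'=\Prob_{f_\theta}$. Append one observation $Y$ that the procedure does not see. Given the run, let it be $\mathcal N(0,1)$ under $\Prob$ and $\mathcal N((h_k^2-V_h)^{1/2},1)$ under $\Prob'$. Define
\[
Z_0=\sigma^{-1}\sum_i\ip{\Delta_i}{F(x_i,\xi_i)-f(x_i)},\qquad Z=h_k^{-1}\big(Z_0+(h_k^2-V_h)^{1/2}Y\big).
\]
Successive conditioning gives $\E\,e^{aZ-a^2/2}=1$ under $\Prob$ for all $a\in\R$. So $Z$ is standard normal under $\Prob$. The likelihood ratio is $\mathcal L=d\Prob'/d\Prob=e^{h_kZ-h_k^2/2}$.

The event $A=\{U_k<e^T\theta\}$ has $\Prob'(A)\le\delta+o(1)$, and $\Prob(A)\to\Psi(h-q_\delta)$ by \eqref{wald}. The Neyman--Pearson event $A^*=\{Z\le h_k-q_\delta\}$ has $\Prob'(A^*)=\delta$ and $\Prob(A^*)\to\Psi(h-q_\delta)$. Let $\lambda_k$ be the value of $\mathcal L$ at $Z=h_k-q_\delta$. Then
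\[
\E\big[\mathbf 1_{A\triangle A^*}|\lambda_k-\mathcal L|\big]=\lambda_k\big(\Prob(A^*)-\Prob(A)\big)-\big(\Prob'(A^*)-\Prob'(A)\big)\le o(1).
\]
As $Z$ is standard normal, $\Prob(A\triangle A^*)\to0$.

The event $A$ does not involve $Y$. For fixed $a,b>0$, on $\{h_k^2-V_h\ge a,\ |Z_0|\le b\}$ the conditional probability of $A^*$ given the run stays away from $0$ and $1$. So this event has probability tending to zero. Since $\E Z_0^2\le h_k^2$, it follows that $V_h\to h^2$ in probability, and hence in mean.

Thus $\E_f[V_1+V_2/4]\to2$. Apply Lemma \ref{lem:loc} to the measure with mass $1$ at $\vartheta$ and mass $1/4$ at $2\vartheta$. It gives
\[
\sup_{y\in T}\Big(\psi(y,\vartheta)^2+\tfrac14\psi(y,2\vartheta)^2\Big)\ge2.
\]
Since $\psi(y,h\vartheta)\le h$, there are $y_l\in T$ with $\psi(y_l,h\vartheta)\to h$ for both values of $h$. For $y\ne h\vartheta$ and $b=(h\vartheta-y)/\|h\vartheta-y\|$, we have
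\[
\psi(y,h\vartheta)=\big(h\ip\omega b-\|h\vartheta-y\|\,b^THb\big)_+.
\]
This can tend to $h$ only if $b\to\omega$, and then $\omega^TH\omega>0$ forces $y\to h\vartheta$. So $y_l$ converges to both $\vartheta$ and $2\vartheta$, which is impossible.
\end{proof}

If $H_T$ is positive definite on $T$, as in \cite{DR,YL}, part (b) applies in every direction with $K^Te\ne0$. In that case no change to the iteration or to the covariance estimator makes a bound with the Wald limit law honest, as long as only values of $F$ are used.

\section{Examples}\label{sec:ex}

We compare $\rho(W)$ with the Wald scale $\|WK\|_F$ at three kinds of regular problems.

\subsection{Convex minimization}

If $f$ is a gradient, then $K=B$, and $\rho(I)$ is of order $\tr K$. Suppose that the nonzero eigenvalues of $K$ are $j^{-a}$ for $j\le r=\dim T$. As $r$ grows, the ratio $\rho(I)/\|K\|_F$ has order $\sqrt r$ for $0\le a<1/2$ and order $r^{1-a}$ for $1/2<a<1$. It stays bounded exactly when $a>1$. The ambient dimension $n$ plays no role.

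\subsection{Matrix games}

Let $\C$ be a product of two simplices and let $f(x,y)=(Ay,-A^Tx)$, where $A$ is the mean payoff matrix. Suppose that the equilibrium is unique and not pure. It is strictly complementary by the Goldman--Tucker theorem \cite{GT}. The matrix $H_T$ is invertible on $T$, since a null vector would produce a segment of equilibria. Both $H$ and $K$ are skew-symmetric, so $B=0$ and $\Lambda=KK^T$.

At a fixed level, honest regions therefore have the Wald size up to a constant. Under \eqref{gauss}, honest one-sided bounds have exactly the Wald limit law. The procedure is not told that the problem is a game, or that $f$ is linear.

\subsection{Regularized games}

Let $n\ge4$ be even and let $x^*$ be an interior point. Take $H=\mu I+\Omega$, where $\Omega$ is skew-symmetric and orthogonal and $0\le\mu\le1$. Then $K=(\mu I-\Omega)/(1+\mu^2)$, and
\[
KK^T=\frac I{1+\mu^2},\qquad\Lambda=\Big(1+\frac{n\mu^2}{1+\mu^2}+\frac{\mu\sqrt n}{\sqrt{1+\mu^2}}\Big)KK^T.
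\]
The Wald variance decreases with $\mu$. By Theorems \ref{thm:upper} and \ref{thm:lower}, every optimal honest interval or region grows by a factor of order $1+\mu\sqrt n$.

\section{Appendix}

\begin{lema}[Dual averaging, \cite{Nes}]\label{lem:sda}
Let $\alpha>0$, let $F_1,\dots,F_p\in\R^n$, and put $x_i=\Pi(-\alpha\sum_{l<i}F_l)$. Then, for all $y\in\C$,
\[
\sum_{i=1}^p\ip{F_i}{x_i-y}\le\frac{\|y\|^2}{2\alpha}+\frac\alpha2\sum_{i=1}^p\|F_i\|^2.
\]
SDA with step size $\alpha$ is the case $F_i=F(x_i,\xi_i)$.
\end{lema}

\begin{lema}\label{lem:gauss}
Let $Y$ be a centered Gaussian vector with $\E\|Y\|^2=1$.
\begin{itemize}
\item[(a)] $\Prob(\|Y\|^2\ge a)\le\sqrt2\,e^{-a/4}$ for all $a>0$.
\item[(b)] $\Prob(\|Y\|\ge1/2)\ge3/16$.
\item[(c)] If $\Cov Y\preceq I/3$, then $\sup_y\E\|Y-y\|^{-5/2}\lesssim1$.
\end{itemize}
\end{lema}

\begin{proof}
Let $\lambda_i$ be the eigenvalues of $\Cov Y$. Part (a) follows from
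\[
\E e^{\|Y\|^2/4}=\prod_i(1-\lambda_i/2)^{-1/2}\le\sqrt2.
\]
Part (b) is the Paley--Zygmund inequality with $\E\|Y\|^4\le3$. For (c), concavity of the logarithm gives
\[
\E e^{-a\|Y-y\|^2}\le\prod_i(1+2a\lambda_i)^{-1/2}\le(1+2a/3)^{-3/2}.
\]
Multiply by $a^{1/4}/\Gamma(5/4)$ and integrate over $a>0$.
\end{proof}

\begin{lema}[Change of measure, cf.\ \cite{KCG}]\label{lem:kl}
Under \eqref{gauss}, for any SA procedure, any maps $f,f'$ and any event $A$ determined by the run,
\[
\frac1{2\sigma^2}\,\E_f\sum_{i=1}^k\|f'(x_i)-f(x_i)\|^2\ge\Prob_f(A)\log\frac1{\Prob_{f'}(A)}-\log2.
\]
\end{lema}

\begin{proof}
By the chain rule, the left side is the relative entropy of $\Prob_f$ with respect to $\Prob_{f'}$. It is at least the relative entropy between the two laws of $\mathbf 1_A$, which is at least the right side.
\end{proof}

\begin{lema}[Kirszbraun, \cite{Kir}]\label{lem:kirsz}
Every $\beta$-Lipschitz map from a subset of $\R^n$ into $\R^n$ extends to a $\beta$-Lipschitz map on $\R^n$.
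\end{lema}

\end{document}
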